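# Exact CFAR and Uniform Dominance over Kelly's GLRT at No Asymptotic Cost: Arbitrary Adaptive Filters in Gaussian Clutter of Subexponential Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal loading, covariance structure and prior knowledge can greatly improve adaptive detection with large arrays. They also carry two risks: the false alarm rate may drift, and the detection probability may fall below that of Kelly's generalized likelihood ratio test (GLRT). This paper determines when both risks can be removed without giving up the improvement. We consider homogeneous complex Gaussian disturbance, a fixed false alarm probability $\alpha$, dimension $N\ge3$ and sample size $K\ge N$, with $N/K\to c\in(0,1)$. Fix $M=e^{o(K)}$ and take any adaptive filter trained on all but a suitable $o(K)$ number of snapshots. We construct a detector that has exactly constant false alarm rate (CFAR) and is strictly more powerful than Kelly's GLRT, at finite size, for every covariance matrix $\mathbf R$ and every nonzero target amplitude. At each fixed signal-to-clutter-plus-noise ratio (SCNR), it also attains the limiting SCNR factor of the given filter whenever $(\mathbf s^H\mathbf R\mathbf s)(\mathbf s^H\mathbf R^{-1}\mathbf s)\le M$, where $\mathbf s$ is the steering vector. In particular, for bounded spectra, the whole gain of optimal diagonal loading is available with neither risk. For $\alpha<1/e$ the condition $M=e^{o(K)}$ is sharp: over any exponential dynamic range, some filter has a gain that no detector dominating Kelly's GLRT can retain throughout that range.

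## I. Introduction

### A. Background and Related Works

Kelly's GLRT [1] and the adaptive matched filter (AMF) [2] are the reference detectors for a known signal in Gaussian disturbance of unknown covariance. They are exactly CFAR, and their detection probability $P_{\rm d}$ depends on the scenario only through the SCNR. This reliability is expensive for large arrays. In the large dimensional regime (LDR), where $N/K\to c\in(0,1)$, their effective SCNR is multiplied by $1-c$.

Much of the loss can be recovered by diagonal loading (DL) [3]–[5] or by structured covariance estimates [6], [7]. Zhou and Xie [3] showed how to make a DL detector asymptotically CFAR, computed its SCNR factor $\kappa(\lambda)$, and optimized the loading $\lambda$. They also found that heavy loading is worse than no loading when the improvement factor
$$\eta(\mathbf R)=(\mathbf s^H\mathbf R\mathbf s)(\mathbf s^H\mathbf R^{-1}\mathbf s)$$
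exceeds $1/(1-c)$, and they noted that structured detectors can deteriorate under model mismatch. Other work treats optimal nonlinear shrinkage [8], [9] and local minimax limits for beamforming [10]. These optimality results are limit statements under regularity conditions. They do not exclude a loss relative to Kelly's GLRT for a particular array size, covariance matrix or SCNR.

The closest finite-sample results come from statistics. Läuter [11] obtained exact tests from weights that depend on the total scatter matrix. Marden and Perlman [12] characterized admissibility within the invariant tests for the real-valued version of our problem. Under quadratic loss, Stein shrinkage uniformly improves least squares with random regressors [13]–[15], and George [16] showed that a minimax estimator can gain near several targets at once.

We ask whether the gain of an *arbitrary* filter can be combined with exact CFAR and with a detection probability that is *never* below Kelly's. We know of no earlier answer, even for diagonal loading.

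### B. Overview of Main Ideas and Contributions

*1) Main idea for retaining the gain.* We rotate the pooled data at random, cross-validate the given filter on the rotated data, and use the filter only if it is certified to help. We then exchange two regions of equal false alarm probability. A reflection inequality shows that the exchange cannot reduce $P_{\rm d}$ when the certificate is correct.

*2) Main idea for uniform dominance.* The certificate is occasionally wrong, and at high SCNR even rare errors could outweigh Kelly's miss probability. We pay for them with a very small Stein-type shrinkage, applied when the test cell has unusually large energy. Its gain is positive in every scenario. Expanding $P_{\rm d}$ in a Poisson series, we show that this gain exceeds the possible loss in every term.

*3) Contributions.* For Gaussian disturbance, fixed $\alpha$ and $c\in(0,1)$, we prove the following.

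- **A universal construction (Theorem 3).** Let a filter be trained on $K_1$ snapshots, with $K-K_1\gg\sqrt{K\log M}+K^{3/4}$. Then an exactly CFAR detector strictly dominates Kelly's GLRT for all $\mathbf R$ and asymptotically attains the filter's SCNR factor when $\eta(\mathbf R)\le M$.
- **Optimal loading without risk (Corollary 1).** Under the bounded-spectrum assumption of [3], such a detector attains $\sup_\lambda\kappa(\lambda)$.
- **A sharp limit (Theorem 4).** For $\alpha<1/e$, no construction can do this for every filter once $M$ grows exponentially.

### C. Organization and Notations

Section II gives an exact representation of $P_{\rm d}$. Section III designs the detector, Section IV states the converse, and Section V concludes. Proofs are in the appendices.

We write $n=K+1$, $p=N-1$, $q=n-p$ and $\Lambda=-\log\alpha$. The rising factorial is $(n)_k$. The symbols ${\rm Bin}$, ${\rm Poi}$ and ${\rm Gamma}$ denote binomial, Poisson and unit-scale gamma variables, independent when they appear together. With $Q$ the Marcum function,
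$$\mathcal Q(x):=Q(\sqrt{2x},\sqrt{2\Lambda})=\Pr\{{\rm Poi}(x)\ge{\rm Poi}(\Lambda)\}.\tag{1}$$

## II. Exact Representation of the Detection Probability

### A. Model and Benchmark

We use two assumptions.

- (A1) $N\ge3$, $K\ge N$, and $N/K\to c\in(0,1)$ as $K\to\infty$. The level $\alpha\in(0,1)$ is fixed.
- (A2) The vectors $\mathbf y_0\sim\mathcal{CN}(b\mathbf s,\mathbf R)$ and $\mathbf y_1,\dots,\mathbf y_K\sim\mathcal{CN}(\mathbf 0,\mathbf R)$ are independent. Here $\|\mathbf s\|=1$, $\mathbf R$ is any positive definite matrix, and $b=0$ under $H_0$.

Put $\sigma^{-2}=\mathbf s^H\mathbf R^{-1}\mathbf s$, so that the SCNR is $S=|b|^2/\sigma^2$. Let $\mathbf Y=[\mathbf y_0,\dots,\mathbf y_K]$, $\mathbf T=\mathbf Y\mathbf Y^H$, and
$$\mathbf v=\mathbf T^{-1/2}\mathbf y_0,\qquad \xi=\|\mathbf v\|^2,\qquad \mathbf u=\sigma\mathbf T^{1/2}\mathbf R^{-1}\mathbf s.$$
To a nonzero direction $\mathbf h_i$ we associate an observable and an unobservable squared cosine:
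$$a_i=\frac{|\mathbf h_i^H\mathbf v|^2}{\|\mathbf h_i\|^2\|\mathbf v\|^2},\qquad x_i=\frac{|\mathbf h_i^H\mathbf u|^2}{\|\mathbf h_i\|^2\|\mathbf u\|^2}.$$
Take $\mathbf h_0=\mathbf T^{-1/2}\mathbf s$. By the Sherman–Morrison formula, Kelly's GLRT with $P_{\rm fa}=\alpha$ decides $H_1$ when
$$a_0>\tau(\xi):=\big(\alpha^{-1/(q-1)}-1\big)\frac{1-\xi}{\xi}.\tag{2}$$
We call a detector **safe** if, for all $\mathbf R$ and all $b\neq0$, its $P_{\rm fa}$ is at most $\alpha$ and its $P_{\rm d}$ is at least that of (2).

A **weight rule** is any measurable map from $K_1$ snapshots to a vector $\mathbf w$ with $\mathbf w^H\mathbf s=1$. Its SCNR factor is $\rho=\sigma^2/(\mathbf w^H\mathbf R\mathbf w)$. If $|\mathbf w^H\mathbf y_0|^2$ is compared with a clairvoyant level-$\alpha$ threshold, the conditional detection probability is $\mathcal Q(S\rho)$. This is the performance we wish to retain.

### B. Poisson Representation

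Let the columns of $\mathbf B$ be an orthonormal basis of $\mathbf s^\perp$, and define $\boldsymbol\beta$ by $\sigma^2\mathbf R^{-1}\mathbf s=\mathbf s-\mathbf B\boldsymbol\beta$. Set $\mathbf X=\mathbf Y^H\mathbf B$, $\mathbf d=\mathbf Y^H\mathbf s$ and $\boldsymbol\varepsilon=\sigma\mathbf Y^H\mathbf R^{-1}\mathbf s$. Then $\mathbf d=\mathbf X\boldsymbol\beta+\sigma\boldsymbol\varepsilon$. Under $H_0$, $\boldsymbol\varepsilon\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$ is independent of $\mathbf X$.

Let $\mathbf P^\perp$ project onto the orthogonal complement of the range of $\mathbf X$, and put
$$\mathbf W=\mathbf X^H\mathbf X,\quad r=\|\mathbf P^\perp\boldsymbol\varepsilon\|,\quad \mathbf z=\mathbf W^{-1/2}\mathbf X^H\boldsymbol\varepsilon,\quad \boldsymbol\theta=\mathbf W^{1/2}\boldsymbol\beta/\sigma.$$
For given $\mathbf R$ these are functions of $\mathbf T$, and
$$\|\mathbf u\|^2=r^2+\|\mathbf z\|^2,\quad x_0=\frac{r^2}{\|\mathbf u\|^2},\quad \mathbf s^H\mathbf T^{-1}\mathbf s=\frac1{\sigma^2r^2},\quad \eta(\mathbf T)=1+\frac{\|\boldsymbol\theta+\mathbf z\|^2}{r^2}.\tag{3}$$
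Under $H_0$, the variables $\mathbf W$, $r^2\sim{\rm Gamma}(q)$ and $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_p)$ are independent. Hence so are $\mathbf W$, $\|\mathbf u\|$ and $(r,\mathbf z)/\|\mathbf u\|$.

Finally, let $\mathbf U$ be a uniformly distributed $n\times N$ matrix with orthonormal columns, independent of $(\mathbf T,\mathbf y_0)$.

**Theorem 1.** *Let (A2) hold with $K\ge N\ge3$. Let $\mathbb P_0$ be the law of $(\mathbf T,\mathbf U,\mathbf v)$ under $H_0$, and define probability laws $\mathbb P_k$ by $d\mathbb P_k/d\mathbb P_0=|\mathbf v^H\mathbf u|^{2k}/k!$.*

*(a) A detector based on $(\mathbf T,\mathbf U,\mathbf v)$ that ignores the overall phase of $\mathbf v$ has*
$$P_{\rm d}=\sum_{k\ge0}e^{-S}\frac{S^k}{k!}\,\mathbb P_k(\text{decide }H_1).$$

*(b) Under $\mathbb P_0$, $\xi\sim{\rm Beta}(N,q-1)$. Under $\mathbb P_k$, $\xi$ and $(\mathbf T,\mathbf U)$ are independent, with densities $\xi^k(n)_k/(N)_k$ and $\|\mathbf u\|^{2k}/(n)_k$ relative to their null laws. Given both, $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$ has density proportional to $|\hat{\mathbf v}^H\mathbf u|^{2k}$ on the sphere.*

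*(c) If $\mathbf h_i$ is a function of $(\mathbf T,\mathbf U,\xi)$ and $0<\tau<1$, then $\mathbb P_k(a_i\le\tau\mid\mathbf T,\mathbf U,\xi)=F_k(x_i,\tau)$, where*
$$F_k(x,\tau)=\Pr\{{\rm Bin}(k,x)<{\rm Bin}(p+k,\tau)\}.$$

*(d) The density of $(\xi,a_0)$ under $\mathbb P_k$, relative to its null law, is at most $\xi^k\exp(2\sqrt{kqa_0})$.*

*Proof:* See Appendix A. ∎

**Remark 1.** A detector is exactly CFAR and strictly better than (2) at every SCNR if its probability of deciding $H_1$ equals that of (2) under $\mathbb P_0$ and exceeds it under each $\mathbb P_k$, $k\ge1$. This is what we shall prove.

## III. Design of a Safe Detector from Arbitrary Weight Rules

### A. The Shrinkage Step

Let $\nu=\min(p,q)\ge2$ and $\mathbf w_0=\mathbf T^{-1}\mathbf s/(\mathbf s^H\mathbf T^{-1}\mathbf s)$. For $0<\tau<1$ define
$$c_\tau=\frac1{480n^3}\Big(\frac{\tau(1-\tau)}2\Big)^{n/\nu},\qquad \mathbf h_2=\mathbf T^{1/2}\Big[\mathbf w_0+\frac{c_\tau}{\eta(\mathbf T)}(\mathbf s-\mathbf w_0)\Big].\tag{4}$$
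This moves the unloaded filter slightly toward the infinitely loaded one.

**Theorem 2.** *Let (A2) hold with $K\ge N\ge3$, and put $\Theta^2=1+\|\boldsymbol\theta\|^2/\|\mathbf u\|^2$. Then $\Theta^2\le3\eta(\mathbf T)$, and for every $k\ge1$,*
$$\mathbb E_k\big[F_k(x_0,\tau)-F_k(x_2,\tau)\,\big|\,\mathbf W,\|\mathbf u\|\big]\ge\frac{c_\tau\,\tau(1-\tau)^p}{8n\,\Theta^2}\,\frac{(N)_k}{(n)_k}.$$

*Proof:* See Appendix B. ∎

**Remark 2.** The positive sign is a Stein effect of the kind found in [13]–[15], [17]. Our use of it depends on the size of the bound. In the LDR with $\tau$ of order $1/n$, the constant $c_\tau$ is only polynomially small.

### B. The Cross-Validation Step

Let a library of $J$ weight rules be given, each using $K_1\le K$ snapshots, and let $M\ge1$. All of these may depend on $K$. We assume:

- (A3) $\log J=O(\sqrt K)$ and $(K-K_1)^2/(K\log M+K^{3/2})\to\infty$.

If $\log M=o(K)$, then (A3) can be met with $K_1/K\to1$. Put
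$$m=n-K_1,\qquad L=\log(nM)+\sqrt n,\qquad \delta=\sqrt{L/n},\qquad t=(n\delta/m)^{1/4}.$$
Then $n^{-1/4}\le\delta\to0$, $t\to0$ and $t^2m/(n\delta)\to\infty$.

Form $\tilde{\mathbf Y}=\mathbf T^{1/2}\mathbf U^H$ and split its $n$ columns into fixed folds $\tilde{\mathbf Y}_j$ of sizes $n_j\in[m/3,m]$. For each $j$, train every rule on $K_1$ fixed columns outside fold $j$. Let $\mathbf o_j$ be the shortest of the resulting outputs $\tilde{\mathbf Y}_j^H\mathbf w$. Stack the vectors $\mathbf f_j=n_j\mathbf o_j/\|\mathbf o_j\|^2$ into $\mathbf f\in\mathbb C^n$, and set
$$\mathbf h_1=\mathbf U^H\mathbf f,\qquad \hat\kappa=\frac{\|\mathbf f\|^2}{nq\,\mathbf s^H\mathbf T^{-1}\mathbf s}.\tag{5}$$
If $\mathbf U^H\mathbf f=\mathbf 0$, take $\mathbf h_1=\mathbf h_0$.

**Lemma 1.** *Under (A1)–(A3) there is a sequence $\omega_K\to\infty$, independent of $\mathbf R$ and of the rules, such that the following holds for large $K$. Some event $\mathcal E$ determined by $(\mathbf T,\mathbf U)$ satisfies $\mathbb P_0(\mathcal E^c\mid\mathbf W)\le e^{-\omega_Kn\delta}$, and on $\mathcal E$,*
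$$x_1\ge\hat\kappa-10t,\qquad |x_0-q/n|\le3t.$$

**Lemma 2.** *For $0<\tau<\tau'$, let $\mathcal A=\{a_1\le\tau<a_0\le\tau'\}$ and $\mathcal B=\{a_0\le\tau<a_1\le\tau'\}$. Conditionally on $(\mathbf T,\mathbf U,\xi)$, we have $\mathbb P_0(\mathcal B)=\mathbb P_0(\mathcal A)$. If $x_1\ge x_0$, we also have $\mathbb P_k(\mathcal B)\ge\mathbb P_k(\mathcal A)$ for every $k$.*

*Proofs:* See Appendix C. ∎

### C. The Detector and Its Performance

Define the certificate
$$\mathcal C=\{\hat\kappa\ge q/n+13t,\ \ \eta(\mathbf T)\le nM\}.$$
Let $\xi_*=N/n+\delta$ for $K\ge K_0$ and $\xi_*=0$ for $K<K_0$, with $K_0$ as in Theorem 3. The proposed detector is:

1. If $\xi>\xi_*$, decide $H_1$ exactly when $\tau(\xi)<1$ and $a_2>\tau(\xi)$, using $\tau=\tau(\xi)$ in (4).
2. If $\xi\le\xi_*$, $\mathcal C$ holds and $\max(a_0,a_1)\le n^{-3/4}$, decide $H_1$ exactly when $a_1>\tau(\xi)$.
3. Otherwise use Kelly's decision (2).

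**Theorem 3.** *Let (A1)–(A3) hold. There is a $K_0$, depending only on $\alpha$ and the sequences $N,K_1,M,J$, for which this detector has the following properties.*

*(i) For every $K$ and every $\mathbf R$, $P_{\rm fa}=\alpha$.*

*(ii) For every $K$, every $\mathbf R$ and every $b\ne0$, its $P_{\rm d}$ is strictly larger than that of Kelly's GLRT with all $K$ secondary snapshots.*

*(iii) Consider any sequence of covariance matrices with $\eta(\mathbf R)\le M$. Suppose that some rule in the library, trained on $K_1$ independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ snapshots, has $\rho\ge\kappa_K-o_P(1)$ for deterministic $\kappa_K\in[0,1]$. Then, for every fixed SCNR $S$,*
$$P_{\rm d}\ge\mathcal Q(S\kappa_K)-o(1).$$

*Proof:* See Appendix D. ∎

**Remark 3.** Properties (i) and (ii) require nothing of $\mathbf R$ or of the rules. The library may mix loaded, Toeplitz, persymmetric and learned filters whose models are all wrong. It may also contain the constant rule proportional to $\mathbf R_0^{-1}\mathbf s$, for a guess $\mathbf R_0$ with $\eta(\mathbf R_0)\le M$. If the guess is right, the detector reaches the clairvoyant performance $\mathcal Q(S)$ in the limit. If it is wrong, the detector still beats Kelly's GLRT.

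**Remark 4.** Averaging over $b$ extends (ii) to fluctuating targets. For a Swerling I target of mean SCNR $S$, the bound in (iii) becomes $\alpha^{1/(1+S\kappa_K)}-o(1)$.

### D. A Direct Application: Optimal Diagonal Loading

Suppose that the eigenvalues of $\mathbf R$ stay in a fixed compact subset of $(0,\infty)$. Let $\hat{\mathbf R}$ be the sample covariance matrix of $K$ snapshots. For fixed $\lambda>0$, the filter proportional to $(\hat{\mathbf R}+\lambda\mathbf I)^{-1}\mathbf s$ has $\rho-\kappa(\lambda)\to0$ in probability [5], [3, Sec. II]. Here
$$\kappa(\lambda)=\Big(1-\frac1K{\rm tr}\,\mathbf R^2\mathbf G^2\Big)\frac{\sigma^2(\mathbf s^H\mathbf G\mathbf s)^2}{\mathbf s^H\mathbf R\mathbf G^2\mathbf s},\qquad\mathbf G=(\mathbf R+\tilde\lambda\mathbf I)^{-1},\tag{6}$$
and $\tilde\lambda>0$ solves $\lambda=\tilde\lambda(1-K^{-1}{\rm tr}\,\mathbf R\mathbf G)$.

**Corollary 1.** *Under (A1)–(A2), there is a detector satisfying (i) and (ii) such that $P_{\rm d}\ge\mathcal Q(S\sup_{\lambda>0}\kappa(\lambda))-o(1)$ for every fixed $S$ and every sequence $\mathbf R$ with eigenvalues bounded away from $0$ and $\infty$.*

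*Proof:* Take $M=K$, $K_1=K-\lceil K^{4/5}\rceil$, and the DL rules with $\lambda=i/j$, $1\le i,j\le K$. We have $1-N/K\le d\lambda/d\tilde\lambda\le1$, so by (6) the functions $\kappa$ are equicontinuous on the compactified half-line $[0,\infty]$ for large $K$. A fixed finite set of rational loadings therefore approximates the supremum to any prescribed accuracy. Replacing $K$ by $K_1$ changes each of these values by $o(1)$. Apply Theorem 3(iii) to the best loading in the set. ∎

## IV. The Limit on the Dynamic Range

The restriction $\log M=o(K)$ cannot be relaxed by any other design.

**Theorem 4.** *Let (A1)–(A2) hold with $\alpha<1/e$. Let $\gamma>0$ and $K_1/K\to1$. There are a weight rule and a constant $\kappa>1-c$ with the following property. For every sequence of safe detectors, possibly randomized, there is a sequence $\mathbf R$ with condition number at most $e^{\gamma K}$ along which*
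$$\rho\ge\kappa-o_P(1),\qquad\text{but}\qquad P_{\rm d}\to\mathcal Q(S(1-c))\ \text{ for every fixed }S.$$

*Proof:* See Appendix E. ∎

**Remark 5.** The factor $\eta(\mathbf R)$ is at most the condition number, and Theorem 4 applies along subsequences. Thus, for $\alpha<1/e$, a hold-out of $o(K)$ snapshots allows every weight rule to be matched on $\{\eta(\mathbf R)\le M\}$ by a safe detector, in the sense of Theorem 3(iii), **if and only if** $\log M=o(K)$.

## V. Conclusion and Future Work

For large arrays in Gaussian clutter of subexponential dynamic range, exact CFAR and uniform dominance over Kelly's GLRT can be added to any adaptive filter. The only asymptotic price is a vanishing fraction of its training data. For $\alpha<1/e$, this fails over every exponential range.

Our constants are conservative, $K_0$ may be very large, and we have not evaluated the detector numerically. Versions suited to moderate array sizes remain to be found. The cases $c\ge1$, vanishing $\alpha$ and compound Gaussian clutter are not treated here.

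## Appendix A. Proof of Theorem 1

Under $H_0$, the law of $\mathbf Y$ is invariant under right multiplication by unitary matrices. Hence $\mathbf v$ is independent of $\mathbf T$ and distributed as the first $N$ coordinates of a uniform unit vector in $\mathbb C^n$.

The likelihood ratio is $\exp(2\,{\rm Re}(b\,\mathbf v^H\mathbf u)/\sigma-S)$. Averaging it over the phase of $\mathbf v$ gives $e^{-S}\sum_kS^k|\mathbf v^H\mathbf u|^{2k}/(k!)^2$, which proves (a). With $\hat{\mathbf u}=\mathbf u/\|\mathbf u\|$,
$$\frac{|\mathbf v^H\mathbf u|^{2k}}{k!}=\frac{\|\mathbf u\|^{2k}}{(n)_k}\cdot\frac{\xi^k(n)_k}{(N)_k}\cdot\frac{(N)_k|\hat{\mathbf v}^H\hat{\mathbf u}|^{2k}}{k!}.$$
Each factor has null mean one, the last for every fixed $\hat{\mathbf u}$. This proves (b).

For a uniform phase $\phi$ and complex numbers $A,A'$,
$$\mathbb E|A+e^{\mathsf i\phi}A'|^{2k}=\sum_j\binom kj^2|A|^{2j}|A'|^{2(k-j)}.\tag{7}$$
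Split $\hat{\mathbf u}$ into components along and orthogonal to $\mathbf h_i$, and apply (7). The squared moduli of the coordinates of a uniform unit vector are Dirichlet$(1,\dots,1)$. It follows that, conditionally, $a_i\sim{\rm Beta}(1+j,p+k-j)$ with $j\sim{\rm Bin}(k,x_i)$. This beta variable is at most $\tau$ with probability $\Pr\{{\rm Bin}(p+k,\tau)>j\}$, which proves (c).

Under $\mathbb P_0$ and given $(\xi,a_0)$, $\mathbf v^H\mathbf u$ has the law of $\sqrt{\xi a_0}\,re^{\mathsf i\phi}+\sqrt{\xi(1-a_0)}\,Z$, with $Z\sim\mathcal{CN}(0,1)$ independent of $(r,\phi)$. By (7) and Vandermonde's identity, the density in (d) equals
$$\xi^k\,\mathbb E\binom{q-1+{\rm Bin}(k,a_0)}{q-1}=\xi^k\sum_i\binom ki\binom{q-1}ia_0^i\le\xi^k\sum_i\frac{(kqa_0)^i}{(i!)^2}\le\xi^ke^{2\sqrt{kqa_0}}.$$

## Appendix B. Proof of Theorem 2

Condition on $\mathbf W$ and $\|\mathbf u\|$, and divide $r,\mathbf z,\boldsymbol\theta$ by $\|\mathbf u\|$. Under every $\mathbb P_k$ we may then write $r=\cos\psi$ and $\mathbf z=\boldsymbol\omega\sin\psi$. Here $\boldsymbol\omega$ is uniform on the unit sphere of $\mathbb C^p$, and $\psi\in(0,\pi/2)$ is independent of it, with density
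$$\varphi(\psi)=2\cos^{2q-1}\psi\,\sin^{2p-1}\psi/{\rm B},\qquad {\rm B}={\rm B}(q,p).$$

Put $\mathbf m=\boldsymbol\theta+\mathbf z$ and $D=r^2+\|\mathbf m\|^2=r^2\eta(\mathbf T)$. Since $\mathbf Y^H\mathbf w_0=\mathbf P^\perp\mathbf d$ and $\mathbf Y^H\mathbf s=\mathbf d$, (4) gives
$$x_2=\frac{|r+\mathbf g^H\mathbf z|^2}{1+\|\mathbf g\|^2}=:\cos^2\Psi,\qquad \mathbf g=\frac{c_\tau r\,\mathbf m}D,\qquad\Psi\in[0,\pi/2].$$
We have $D\ge r^2[1+(\|\boldsymbol\theta\|-1)_+^2]\ge r^2\Theta^2/3$, which is the first assertion.

Set $G=c_\tau/\Theta^2$ and $\gamma=\sqrt3c_\tau/\Theta$, so that $\gamma^2=3c_\tau G$. Using $|\partial_\psi D|\le2\sqrt D$, we get
$$\|\mathbf g\|\le\gamma,\qquad\|\partial_\psi\mathbf g\|\le4c_\tau/\sqrt D\le4\gamma/r,\qquad|\Psi-\psi|\le\gamma.\tag{8}$$
The last bound is the triangle inequality for angles between complex lines.

Fix $x=\cos^2\psi_0\in(0,1)$ and define
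$$\Delta(x)=\Pr\{x_2>x\}-\Pr\{x_0>x\},\qquad\varrho^2=x(1-x),\qquad\varrho_0^2=480nc_\tau.$$
Let $f(x)=x^{q-1}(1-x)^{p-1}/{\rm B}$. Then $\varphi(\psi_0)=2\varrho f(x)$, $f(x)\le\varrho^{2\nu-2}/{\rm B}$ and $17n\gamma\le\varrho_0$. We claim that
$$\Delta(x)\ge\frac G4\Big[\varrho^2f(x)-\frac{3\varrho_0^{2\nu}}{\rm B}\Big].\tag{9}$$

**The case $\varrho\ge16n\gamma$.** Let $H(\boldsymbol\omega)$ be the value of ${\rm Re}\,\mathbf g^H\boldsymbol\omega$ at $\psi=\psi_0$. Freeze $r=\cos\psi_0$ and regard $\mathbf g$ as a vector field on the ball $\|\mathbf z\|\le\sin\psi_0$ of $\mathbb R^{2p}$. There $D\le2\Theta^2$, so
$${\rm div}\,\mathbf g=c_\tau r\Big(\frac{2p}D-\frac{2\|\mathbf m\|^2}{D^2}\Big)\ge(p-1)Gr\ge\frac{pGr}2.$$
The divergence theorem gives $\mathbb EH\ge G\varrho/4$.

On $|\psi-\psi_0|\le2\gamma$ we have $\sin\psi\cos\psi\ge\varrho/2$. Hence $|\varphi'/\varphi|\le4n/\varrho$ and $|\varphi'|\le8n\varphi(\psi_0)/\varrho$ on this interval.

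For $|\psi-\psi_0|\le\gamma$, put $\psi'=\psi-\arctan{\rm Re}\,\mathbf g^H\boldsymbol\omega$. Then $\cos\Psi\ge(1-\gamma^2/2)\cos\psi'$. Concavity of the cosine and $\sin\psi'\ge\varrho/2$ give $\Psi\le\psi'+\gamma^2/\varrho$. By (8) and $|\arctan y-y|\le|y|^3/3$,
$$\Psi\le\psi-H+10\gamma^2/\varrho.$$
Together with $|\Psi-\psi|\le\gamma$, this shows that $\psi<\psi_0+H-10\gamma^2/\varrho$ implies $\Psi<\psi_0$. This shift of $\psi_0$ is at most $2\gamma$ in absolute value. Taylor's formula for the distribution function of $\psi$ now yields
$$\Delta(x)\ge\varphi(\psi_0)\Big[\mathbb EH-\frac{20n\gamma^2}\varrho\Big]\ge\frac G4f(x)(2\varrho^2-\varrho_0^2).$$
This gives (9) directly if $\varrho\ge\varrho_0$, and through the bound on $f$ otherwise.

**The case $\varrho<16n\gamma$.** By (8),
$$\Delta(x)\ge-\Pr\{|\psi-\psi_0|\le\gamma\}\ge-\frac{4\gamma(17n\gamma)^{2\nu-1}}{\rm B}\ge-\frac{G\varrho_0^{2\nu}}{2{\rm B}}.$$
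Since $\varrho^2f(x)\le\varrho_0^{2\nu}/{\rm B}$, (9) follows again.

**Integration over $x$.** The required expectation is $\int_0^1(-\partial_xF_k)\Delta\,dx$. The kernel
$$-\partial_xF_k=k\Pr\{{\rm Bin}(p+k,\tau)={\rm Bin}(k-1,x)+1\}$$
is nonnegative and has integral at most one. Termwise beta integration gives
$$\Gamma_k:=\int_0^1(-\partial_xF_k)\varrho^2f\,dx=\frac{k(p)_{k+1}}{(n)_{k+1}}\,\tau(1-\tau)^p\;\mathbb E\binom{q+{\rm Bin}(k-1,\tau)}{q-1}.\tag{10}$$
The last expectation equals $\sum_j\binom{k-1}j\binom q{q-1-j}\tau^j$, which is at least $\tau^{q-1}(q)_k/k!$. The sequence $k(p)_{k+1}(q)_k/((n)_{k+1}k!)$ starts above $n^{-2}$, and its successive ratios are
$$\frac{(q+k)(p+k+1)}{k(n+k+1)}>1.$$
Hence $\Gamma_k\ge\tau^q(1-\tau)^p/n^2$ for all $k\ge1$.

Since $1/{\rm B}\le n2^{n-2}$, the choice (4) ensures $3\varrho_0^{2\nu}/{\rm B}\le\Gamma_k/2$. By (9), the required expectation is at least $G\Gamma_k/8$. Finally, the expectation in (10) is at least one, and
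$$\frac{k(p)_{k+1}}{(n)_{k+1}}=\frac{kp}{n+k}\frac{(N)_k}{(n)_k}\ge\frac{(N)_k}{n\,(n)_k}.$$
This completes the proof.

## Appendix C. Proofs of Lemmas 1 and 2

**Lemma 1.** Under $\mathbb P_0$, the columns of $\tilde{\mathbf Y}$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors. Thus $\tilde{\boldsymbol\varepsilon}=\mathbf U\mathbf u=\sigma\tilde{\mathbf Y}^H\mathbf R^{-1}\mathbf s$ is standard Gaussian and independent of $\tilde{\mathbf X}=\tilde{\mathbf Y}^H\mathbf B$, which determines $\mathbf W$.

Since $\mathbf w^H\mathbf s=1$, each rule has output $\sigma(\tilde{\boldsymbol\varepsilon}_j+\boldsymbol\mu_j)$ on fold $j$. Here $\boldsymbol\mu_j$ depends only on $\tilde{\mathbf X}$ and on the part of $\tilde{\boldsymbol\varepsilon}$ outside that fold. Let $\mathcal E$ be the event that $|r^2/q-1|\le t$ and that, for every fold and every rule,
$$\big|\|\tilde{\boldsymbol\varepsilon}_j\|^2/n_j-1\big|\le t,\qquad|\boldsymbol\mu_j^H\tilde{\boldsymbol\varepsilon}_j|\le t\sqrt{n_j}\|\boldsymbol\mu_j\|.$$
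For $t\le1/4$, Gaussian and gamma tail bounds give
$$\mathbb P_0(\mathcal E^c\mid\tilde{\mathbf X})\le(3nJ+2)\exp\{-t^2\min(q,m/3)/4\}.$$
By (A1) and (A3), this has the stated form.

On $\mathcal E$, the selected output $\mathbf e_j=\mathbf o_j/\sigma$ satisfies $\|\mathbf e_j\|^2\ge(1-2t)(n_j+\|\boldsymbol\mu_j\|^2)$, and therefore
$${\rm Re}\,\mathbf e_j^H\tilde{\boldsymbol\varepsilon}_j\ge n_j-2t\sqrt{n_j}\|\mathbf e_j\|.$$
Multiply by $n_j/\|\mathbf e_j\|^2$, sum over $j$, and apply the Cauchy–Schwarz inequality. With $y=\sigma\|\mathbf f\|/\sqrt n\le\sqrt2$, this gives ${\rm Re}\,\mathbf f^H\tilde{\boldsymbol\varepsilon}\ge\sqrt n\|\mathbf f\|(y-2t)$.

Now $\mathbf f^H\tilde{\boldsymbol\varepsilon}=(\mathbf U^H\mathbf f)^H\mathbf u$, $\|\mathbf U^H\mathbf f\|\le\|\mathbf f\|$ and $\big|\|\mathbf u\|^2/n-1\big|\le t$. Consequently
$$x_1\ge\frac{(y-2t)_+^2}{1+t}\ge y^2-8t,\qquad\hat\kappa=\frac{r^2}qy^2\le y^2+2t.$$
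The bound on $x_0$ follows from (3).

**Lemma 2.** Both sets are empty if $\mathbf h_0$ and $\mathbf h_1$ are parallel. Otherwise, normalize these vectors, adjust their phases, and choose coordinates in which
$$\mathbf h_1=(\cos\chi,\sin\chi,0,\dots)^T,\qquad\mathbf h_0=(\cos\chi,-\sin\chi,0,\dots)^T,\qquad0<\chi\le\pi/4.$$
Then $a_1-a_0$ has the sign of ${\rm Re}(\bar v_1v_2)$, and $x_1-x_0$ has the sign of ${\rm Re}(\bar u_1u_2)$.

The real isometry $\mathbf v\mapsto\mathbf v'=(\bar v_1,-\bar v_2,v_3,\dots)^T$ interchanges $a_0$ and $a_1$, and so maps $\mathcal B$ onto $\mathcal A$. This proves the null statement. If $\mathbf v\in\mathcal B$ and $x_1\ge x_0$, then
$$|\bar v_1u_1+\bar v_2u_2|^2-|\bar v_1'u_1+\bar v_2'u_2|^2=4\,{\rm Re}(\bar v_1v_2)\,{\rm Re}(\bar u_1u_2)\ge0.$$
Both sets are invariant under a common phase change of $(v_3,\dots,v_N)$. By (7), the average of $|\mathbf v^H\mathbf u|^{2k}$ over this phase is nondecreasing in $|\bar v_1u_1+\bar v_2u_2|$. Integrating over $\mathcal B$ proves the lemma. This is a two-point symmetrization argument, as in [18].

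## Appendix D. Proof of Theorem 3

Constants $C$ below do not depend on $K$, $k$, $\mathbf R$ or the rules.

**(i)** Given $(\mathbf T,\mathbf U,\xi)$, Step 1 preserves the null probability of deciding $H_1$, because $F_0$ does not depend on $x$. Step 2 changes nothing if $\tau(\xi)\ge n^{-3/4}$. Otherwise it removes $\mathcal A$ from Kelly's critical region and adds $\mathcal B$, with $\tau=\tau(\xi)$ and $\tau'=n^{-3/4}$. Lemma 2 applies.

**(ii)** For $K<K_0$ only Step 1 is used, and Theorems 1 and 2 give the result. We now treat large $K$. Fix $k\ge1$, condition on $\mathbf W$, and put $c_n=N/n$ and $\Omega=(1+\|\boldsymbol\theta\|^2)^{-1}$. Then
$$\Omega\,\mathbf 1\{\|\mathbf u\|\ge1\}\le\Theta^{-2}\le\Omega(1+\|\mathbf u\|^2),\tag{11}$$
and $\|\mathbf u\|^2\sim{\rm Gamma}(n+k)$ under $\mathbb P_k$.

*Gain from Step 1.* By Theorem 2, every $\xi>\xi_*$ contributes a nonnegative gain. We retain only the band $c_n+2\delta\le\xi\le c_n+3\delta$. There $\tau(\xi)$ is of order $1/n$, so $c_\tau\tau(1-\tau)^p\ge n^{-C}$.

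The null density of $\xi$ is at least one at its mode, which is $c_n+O(1/n)$. Its logarithm has second derivative at least $-Cn$ near $c$. Hence the band has null probability at least $\delta e^{-Cn\delta^2}$. Using $n\delta^2=L$, Theorem 1(b), Theorem 2 and (11), we obtain
$${\rm Gain}_k\ge\Omega\,(c_n+2\delta)^ke^{-CL}.\tag{12}$$

*Loss from Step 2.* Let ${\rm Loss}_k$ be the net decrease in the probability of deciding $H_1$. On $\mathcal C$ we have $\Theta^2\le3\eta(\mathbf T)\le3e^L$. Thus (11) gives
$$\mathbf 1_{\mathcal C}\le3e^L\,\Omega\,(1+\|\mathbf u\|^2).\tag{13}$$
We bound the loss in two ways.

First, $x_1\ge x_0$ on $\mathcal C\cap\mathcal E$ by Lemma 1. By Lemma 2, the loss is therefore at most $\mathbb P_k(\mathcal C\cap\mathcal E^c\mid\mathbf W)$. Use (13), Theorem 1(b), the Cauchy–Schwarz inequality under $\mathbb P_0$, and $(n)_{2k}\le4^k(n)_k^2$. The result is
$${\rm Loss}_k\le3\Omega\,e^L(n+2k+2)\,2^k\,e^{-\omega_Kn\delta/2}.\tag{14}$$

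Second, a decision can change only if $\mathcal C$ holds, $\xi\le c_n+\delta$ and $a_0\le n^{-3/4}$. By Theorem 1(b) and (c), $(\xi,a_0)$ is independent of $(\mathbf W,\|\mathbf u\|)$ under $\mathbb P_k$. Hence (13) and Theorem 1(d) give
$${\rm Loss}_k\le3\Omega\,e^L(n+k+1)\,(c_n+\delta)^k\exp(2\sqrt k\,n^{1/8}).\tag{15}$$

*Comparison.* The factor $\Omega$, which carries all dependence on $\mathbf R$, cancels. The logarithm of the ratio of the bounds (12) and (15) is at least
$$k\delta/2-CL-\log(3(n+k+1))-2\sqrt k\,n^{1/8}.$$
If $k\ge C_1n\delta$ with $C_1\ge1$, then $k\delta\ge C_1L$, $k\delta^2\ge C_1n^{1/4}$ and $k\delta\ge k^{2/3}$. So the expression is positive for a sufficiently large fixed $C_1$ and all large $K$.

If $1\le k\le C_1n\delta$, then (12) is at least $\Omega e^{-Cn\delta}$, while (14) is at most $\Omega e^{(C-\omega_K/2)n\delta}$. Since $\omega_K\to\infty$, there is a $K_0$ beyond which ${\rm Gain}_k>{\rm Loss}_k$ for all $k\ge1$, $\mathbf W$ and $\mathbf R$. Theorem 1(a) proves (ii).

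**(iii)** Work first under $\mathbb P_0$. Let $\rho_j$ be the SCNR factor of the specified rule when it is trained for fold $j$. Its output on that fold has squared norm $\sigma^2\rho_j^{-1}{\rm Gamma}(n_j)$. With probability tending to one, all these gamma variables are at most $(1+t)n_j$ and $\mathcal E$ holds. In that case
$$\hat\kappa\ge\frac{1-t}{1+t}\sum_j\frac{n_j}n\rho_j.$$
Each $\rho_j$ has the law of $\rho$, so $\mathbb E_0\sum_j(n_j/n)(\kappa_K-\rho_j)_+\to0$. Thus $\hat\kappa\ge\kappa_K-o_P(1)$.

We also have $\xi=c_n+O_P(n^{-1/2})$ and $\mathbb E_0a_0=\mathbb E_0a_1=1/N$. Moreover $\eta(\mathbf T)/\eta(\mathbf R)=O_P(1)$, because it is a ratio of gamma variables of shapes $n$ and $q$. Let $(a_*,x_*)$ equal $(a_1,x_1)$ on $\mathcal C$ and $(a_0,x_0)$ otherwise. With probability tending to one, the detector then coincides with the test $a_*>\tau(\xi)$. Lemma 1 gives $x_*\ge\kappa_K-o_P(1)$ in both cases, and $p\,\tau(\xi)\to\Lambda$ in probability.

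For fixed $k$ these statements persist under $\mathbb P_k$, since $\mathbb E_0(d\mathbb P_k/d\mathbb P_0)^2=\binom{2k}k$. By Theorem 1(c),
$$\mathbb P_k(\text{decide }H_1)\ge\Pr\{{\rm Bin}(k,\kappa_K)\ge{\rm Poi}(\Lambda)\}-o(1).$$
Summing with Poisson weights and using (1) proves (iii). The same calculation with $x_0\to1-c$ shows that Kelly's $P_{\rm d}$ tends to $\mathcal Q(S(1-c))$.

## Appendix E. Proof of Theorem 4

The argument is a quantitative form of Blyth's method [19], in the spirit of the Bayes characterizations in [12]. Its main step is a positive prior, confined to an exponential range of noise levels, for which Kelly's test is Bayes up to an exponentially small error.

We use covariance matrices with $\mathbf B^H\mathbf R\mathbf B=\mathbf I_p$, parametrized by $\boldsymbol\beta$ and $\ell=-\log\sigma^2$. We take $b\sim\mathcal{CN}(0,S\sigma^2)$, so that $S$ now denotes the mean SCNR. Let $\phi$ be a safe detector and $\phi_0$ Kelly's test. Write $\mathcal D(\boldsymbol\beta,\ell,S)\ge0$ for the difference of their detection probabilities.

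**1) A reduced experiment.** The law of $Z=(\mathbf X,\mathbf P^\perp\mathbf d)$ does not depend on $\boldsymbol\beta$. Let $\mathbf e_0\in\mathbb C^n$ select the test cell, and put
$$V=\|\mathbf P^\perp\mathbf d\|^2,\qquad\varpi=\|\mathbf P^\perp\mathbf e_0\|^2\le1,\qquad\hat t=\frac{|\mathbf e_0^H\mathbf P^\perp\mathbf d|^2}{\varpi V}=\frac{\xi a_0}{1-\xi+\xi a_0}.$$
By (2), $\phi_0=\mathbf 1\{\hat t>t_\alpha\}$ with $t_\alpha=1-\alpha^{1/(q-1)}$.

Take as reference measure the product of $dV/V$ with the null law of $\mathbf X$ and of the direction of $\mathbf P^\perp\mathbf d$. The density of $Z$ is then
$$g_{S,\ell}(\hat t)=\frac{(e^\ell V)^q}{\Gamma(q)(1+S\varpi)}\exp\Big\{-e^\ell V\Big(1-\frac{\hat t\,S\varpi}{1+S\varpi}\Big)\Big\},$$
which is nondecreasing in $\hat t$. Put $D_{S,\ell}=g_{S,\ell}(t_\alpha)-g_{0,\ell}$. Every test $\bar\phi(Z)$ therefore satisfies
$$(\mathbb E_{S,\ell}-\mathbb E_{0,\ell})(\bar\phi-\phi_0)\le\int(\bar\phi-\phi_0)D_{S,\ell}.\tag{16}$$

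Let $\chi(x)=1-t_\alpha x/(1+x)$. For imaginary $j$,
$$\int e^{j\ell}D_{S,\ell}\,d\ell=V^{-j}\frac{\Gamma(q+j)}{\Gamma(q)}\Big[\frac{\chi(S\varpi)^{-q-j}}{1+S\varpi}-1\Big].\tag{17}$$
Since $g_{S,\ell}(t_\alpha)\ge g_{0,\ell}/(1+S\varpi)$ and $qt_\alpha\to\Lambda$, the case $j=0$ also gives
$$\int|D_{S,\ell}|\,d\ell\le C\min(1,S).\tag{18}$$

**2) Weights that annihilate $D$.** For $1<{\rm Re}\,a<2$ define
$$\Phi_n(a,\zeta)=\int_0^\infty x^{-a}\Big[\frac{\chi(x)^{-q(1+\zeta)}}{1+x}-1\Big]dx.$$
These analytic functions converge locally uniformly to $\Phi_\infty$, in which $\chi(x)^{-q}$ is replaced by $e^{\Lambda x/(1+x)}$.

With $y=x/(1+x)$, the bracket in $\Phi_\infty(a,0)$ has the sign of the concave function $\Lambda y+\log(1-y)$. As $\Lambda>1$, it changes sign exactly once, from positive to negative, at some $\bar x$. Hence $\bar x^a\Phi_\infty(a,0)$ has positive derivative on $(1,2)$, and it runs from $-\infty$ to $+\infty$. It therefore has a simple zero.

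By Rouché's theorem, for large $n$ there are analytic functions $A_n(\zeta)$ on a fixed disc about $0$ with $\Phi_n(A_n(\zeta),\zeta)=0$. They are uniformly bounded, are real for real $\zeta$, and satisfy $1+\epsilon_0\le{\rm Re}\,A_n\le2-\epsilon_0$ for a fixed $\epsilon_0>0$. Cauchy's estimate gives $|A_n(j/q)-A_n(0)|\le C/n$ for $|j|\le2$.

Define the real function
$$\Pi(S,\ell)=\frac1{\mathsf i}\int_{-\mathsf i}^{\mathsf i}S^{-A_n(j/q)}e^{j\ell+nj^2/2}\,dj.$$
It satisfies $|\Pi|\le2\max(S^{-1-\epsilon_0},S^{-2+\epsilon_0})$. By (17), (18) and Fubini's theorem,
$$\iint\Pi(S,\ell)D_{S,\ell}\,dS\,d\ell=0\qquad\text{for all }V,\varpi.\tag{19}$$

**3) Positivity and truncation.** Fix $0<\epsilon\le\min(\epsilon_0,1/2,\gamma/14)$ so small that $|S^{A_n(0)-A_n(j/q)}-1|\le1/2$ whenever $|\log S|\le\epsilon n$ and $|j|\le2$.

For such $S$, move the contour to ${\rm Re}\,j=-{\rm sgn}(\ell)\min(\epsilon,|\ell|/n)$. The horizontal sides contribute at most $CS^{-A_n(0)}e^{-n/2}$. If $|\ell|\le\epsilon n$, the exponential on the vertical side is the positive number $\exp\{-\ell^2/(2n)-n({\rm Im}\,j)^2/2\}$. Thus, for large $n$,
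$$\Pi\ge\frac{S^{-A_n(0)}e^{-\ell^2/(2n)}}{\sqrt n}\ \ \text{if }|\ell|\le\epsilon n,\qquad|\Pi|\le CS^{-A_n(0)}e^{-\epsilon^2n/2}\ \ \text{if }|\ell|>\epsilon n.\tag{20}$$
In particular, $\Pi$ is positive on the box $\mathcal R=\{|\log S|\le\epsilon n,\ |\ell|\le\epsilon n\}$, where its mass is at most $Cne^{\epsilon n}$.

By (18)–(20) and the global bound on $|\Pi|$, we have $|\iint_{\mathcal R}\Pi D|\le Ce^{-\epsilon^2n/2}$ for every $V$ and $\varpi$. Integrate this over $|\log V|\le n$. The range $|\log V|>n$ contributes at most $e^{-n^2/C}$, by gamma tail bounds, because there $|\log(e^\ell V)|\ge n/2$ on $\mathcal R$. Hence (16) gives, for large $n$,
$$\iint_{\mathcal R}\Pi\cdot(\mathbb E_{S,\ell}-\mathbb E_{0,\ell})(\bar\phi-\phi_0)\,dS\,d\ell\le e^{-\epsilon^2n/3}.\tag{21}$$

**4) Averaging over $\boldsymbol\beta$.** Let $\mu=\mathcal{CN}(\mathbf 0,H^2\mathbf I_p)$ with $H=e^{3\epsilon n}$. The data are equivalent to $(Z,\hat{\boldsymbol\beta})$, where $\hat{\boldsymbol\beta}=\mathbf W^{-1}\mathbf X^H\mathbf d$. Put $\bar\phi(Z)=\int\phi(Z,\boldsymbol\beta')\,d\mu(\boldsymbol\beta')$.

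The law of $(Z,\hat{\boldsymbol\beta}-\boldsymbol\beta)$ is free of $\boldsymbol\beta$, and $\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le\sigma^2(1+S)p/q$. Translating $\mu$ by a vector $\mathbf x$ changes it by at most $\|\mathbf x\|/H$ in total variation. So on $\mathcal R$, and also for $S=0$, the $\mu$-average of $\mathbb E\phi$ is within $Ce^{-2\epsilon n}$ of $\mathbb E\bar\phi$.

Since $\phi$ has $P_{\rm fa}\le\alpha$, (21) yields $\iint_{\mathcal R}\Pi\int\mathcal D\,d\mu\le2e^{-\epsilon^2n/3}$. The integrand is nonnegative because $\phi$ is safe. By (20),
$$\int_0^1\!\!\int_1^2\!\!\int\mathcal D\,d\mu\,dS\,d\ell\le10\sqrt n\,e^{-\epsilon^2n/3}.\tag{22}$$

**5) A filter that gains on too large a set.** Put $q_1=K_1-p+1$, $\epsilon_1=\epsilon^2/40$ and $\mathcal L=(40/\sqrt{q_1})\mathbb Z$. Compute the least squares estimate of $\boldsymbol\beta$ from $K_1$ snapshots. Round the real parts of its first $\lfloor\epsilon_1p\rfloor$ coordinates to $\mathcal L$, and call the result $\tilde{\boldsymbol\beta}$. The rule $\mathbf w=\mathbf s-\mathbf B\tilde{\boldsymbol\beta}$ has $\rho^{-1}=1+\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2/\sigma^2$.

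Let $\mathcal G$ be the set of $\boldsymbol\beta$ with $\|\boldsymbol\beta\|\le nH$ whose corresponding real parts lie within $1/(40\sqrt{q_1})$ of $\mathcal L$. Each lattice condition has $\mu$-probability tending to $1/800$, so $\mu(\mathcal G)\ge e^{-\epsilon^2n/5}$ for large $n$.

The least squares error has the law of $\sigma\mathbf z'/\sqrt{{\rm Gamma}(q_1)}$, with $\mathbf z'\sim\mathcal{CN}(\mathbf 0,\mathbf I_p)$ independent of the denominator. Take $\boldsymbol\beta\in\mathcal G$ and $\ell\in[0,1]$. Let $E$ be the error of one real part before rounding, multiplied by $\sqrt{q_1}$. After rounding, the scaled error is at most $1/40$ in modulus if $|E|<10$, and at most $3|E|$ otherwise. Its square is thus at most $(1+144E^4)/1600$.

By the law of large numbers, rounding reduces the average of these squared errors from $\sigma^2/2+o_P(1)$ to at most $109/1600+o_P(1)\le\sigma^2/4+o_P(1)$. Uniformly on $\mathcal G\times[0,1]$, therefore,
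$$\rho\ge\kappa-o_P(1),\qquad\kappa=\Big[1+\Big(1-\frac{\epsilon_1}4\Big)\frac c{1-c}\Big]^{-1}>1-c.$$
On this set $\|\mathbf R\|\|\mathbf R^{-1}\|\le C(1+\|\boldsymbol\beta\|^2)^2\le e^{\gamma K}$ for large $K$.

Dividing (22) by $\mu(\mathcal G)$, we find a sequence $(\boldsymbol\beta,\ell)\in\mathcal G\times[0,1]$ with $\int_1^2\mathcal D\,dS\to0$. Along it, the gain of $\phi$ over $\phi_0$ for a deterministic amplitude is a nonnegative function of $b/\sigma$. This function is uniformly Lipschitz, by the Gaussian total variation bound, and its integral against a fixed positive density tends to zero. It therefore tends to zero locally uniformly. Since Kelly's $P_{\rm d}$ tends to $\mathcal Q(S(1-c))$ at each fixed SCNR $S$, the theorem follows.
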